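# On Aggregate Dimension Reduction in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the aggregation of sliced inverse regressions over $k$ nearest neighbors when the sample size $n$ is polynomial in the dimension $p$. The predictors are fixed points of nearly equal length that satisfy explicit isotropy and spread conditions, and the central subspace is uniformly oriented. Neither the linearity condition nor smoothness of the regression is assumed. If the cosines between neighbors stay away from zero and one, a pairwise form of the aggregate estimator recovers the whole central subspace of the sliced response from $p^{1+\delta}$ observations, whatever the regression. If the cosines are of a polynomially small order $\mu$, $k\le n/p$, and all directions first appear in the inverse moments of order $\ell$, the estimator is consistent when $nk\mu^{2(\ell-1)}\ge p^{1+\delta}$. These sample sizes can be far below the barrier $p^{\ell/2}$ known for independent Gaussian predictors. For symmetric binary regressions on clustered Gaussian predictors, we show that below this barrier the product condition is sharp for low-degree polynomial tests.

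*Key words and phrases:* Central subspace, generative exponent, $k$-nearest neighbor, low-degree polynomial, sliced inverse regression.

## 1. Introduction

Let $Y$ be a response and $\mathbf X$ a vector of $p$ predictors. Sufficient dimension reduction looks for a $p\times d$ matrix $\mathbf B$, with $d$ as small as possible, such that $Y$ depends on $\mathbf X$ only through $\mathbf B^T\mathbf X$. The column space of $\mathbf B$ is the *central subspace*. An estimator that recovers all of it is called *exhaustive*.

Each of the classical estimators uses inverse moments of a fixed order. The sliced inverse regression (SIR; Li (1991)) uses the first, the sliced average variance estimation (Cook and Weisberg (1991)) the second, and the method of Yin and Cook (2003) the third. Each misses the regressions whose inverse moments are constant up to that order, and each relies on the linearity of $E(\mathbf X|\mathbf B^T\mathbf X)$.

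Wang, Yin, Li and Tang (2020) proposed *aggregate dimension reduction* to remove both defects. It performs a SIR among the nearest neighbors of each observation and pools the results in one matrix. Related local methods include those of Hastie and Tibshirani (1996), Xia et al. (2002), Dalalyan, Juditsky and Spokoiny (2008), and Wu, Liang and Mukherjee (2010). Wang et al. (2020) justified their method by letting the neighborhoods shrink to points, which typically takes a sample size exponential in $p$. They left open both its asymptotic theory and the case of large $p$.

For independent Gaussian predictors, the large-$p$ problem is now well understood. Let $\ell$ be the order of the first nonconstant inverse moment, known as the generative exponent. Damian et al. (2024) showed that, for $\ell\ge2$, a single index can be estimated from about $p^{\ell/2}$ observations, and that low-degree and statistical-query methods need this many. Damian, Lee and Bruna (2025) extended this to several indices using a matrix $U$-statistic, and Latourelle-Vigeant and Misiakiewicz (2026) treated spherical distributions. Zhu et al. (2026) analyzed gradient outer products from kernel regression. Diakonikolas, Kane and Ma (2026) gave polynomial-time classifiers for log-concave predictors.

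Structure in the predictors is known to help in particular cases. These include samples from a random walk (Bshouty et al. (2005)), a spiked covariance (Mousavi-Hosseini et al. (2023)), and a random shift common to all observations (Cornacchia, Mikulincer and Mossel (2025)).

In this paper, we show how the geometry of the observed predictors governs what localization can achieve. The predictors are fixed points, so they may be discrete, clustered, or dependent, provided they satisfy the geometric conditions of Section 3. As in Hall and Li (1993) and Leeb (2013), we replace the linearity condition by a statement about most orientations of $\mathbf B$. For a pairwise form of the aggregate estimator, we obtain three results.

1. If the cosines between neighbors stay away from zero and one, then $p^{1+\delta}$ observations give exhaustive estimation for every sliced regression, however large $\ell$ is. One neighbor per point is enough.
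2. If the cosines are of order $\mu\le p^{-\delta}$, $k\le n/p$, and all directions have order $\ell$, then $nk\mu^{2(\ell-1)}\ge p^{1+\delta}$ is enough. This covers independent points on a sphere, where even the nearest neighbors are almost orthogonal.
3. For symmetric binary regressions on clustered Gaussian predictors with $n\le p^{\ell/2-\delta}$, low-degree tests fail when the same product is at most $p^{1-\delta}$.

Section 2 explains the principle, and Section 3 gives the main expansion. Section 4 treats estimation. Section 5 contains examples and the lower bound, and Section 6 discusses the scope of the results. The proofs are in the Appendix.

## 2. Principle of Pairwise Aggregation

Let $x_1,\dots,x_n\in\mathbb R^p$ be nonrandom. Let $\mathbf B=\Gamma/\sqrt p$, where $\Gamma$ is a $p\times d$ matrix of independent standard normal variables. Then $\operatorname{span}(\mathbf B)$ is uniformly distributed, and $\mathbf B^T\mathbf B\to I_d$ in probability.

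Fix slices $J_1,\dots,J_H$ of the range of $Y$. Given $\mathbf B$, the responses are independent, with

$$P(Y_i\in J_h\mid \mathbf B)=g_h(\mathbf B^Tx_i).\tag{2.1}$$

The functions $g_h$ are unknown and only measurable. They, $d$, and $H$ stay fixed as $p\to\infty$. Probabilities refer to both $\mathbf B$ and the responses.

Let $Z\sim N(0,I_d)$ and $\pi_h=Eg_h(Z)$. Expand $f_h=g_h-\pi_h$ in the Hermite tensors $\mathrm{He}_m$:

$$f_h(z)=\sum_{m\ge1}\frac{\langle T_{h,m},\mathrm{He}_m(z)\rangle}{\sqrt{m!}}.$$

Regarding the symmetric tensor $T_{h,m}$ as a $d\times d^{m-1}$ matrix, define

$$\Lambda_m=m\sum_hT_{h,m}T_{h,m}^T,\qquad \Lambda(\rho)=\sum_{m\ge1}\rho^{m-1}\Lambda_m .$$

Thus $\Lambda_1$ is a SIR matrix, and $\Lambda_m$ is its analogue for inverse moments of order $m$. Put

$$\ell=\min\{m:\Lambda_m\neq0\},\qquad \ell^*=\min\{m:\Lambda_1+\dots+\Lambda_m\text{ is positive definite}\}.$$

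A vector is annihilated by every $\Lambda_m$ exactly when all $g_h$ are almost everywhere invariant along it. Hence $\ell^*<\infty$ means only that slicing loses no direction, and we assume this throughout. If $d=1$, then $\ell^*=\ell$.

**Proposition 1.** *Let $Z,Z'$ be jointly normal, each $N(0,I_d)$, with cross-covariance $\rho I_d$ and $0<\rho<1$. Then*

$$\sum_hE\Big[f_h(Z)f_h(Z')\big\{(Z-\rho Z')(Z'-\rho Z)^T+\rho(1-\rho^2)I_d\big\}\Big]=(1-\rho^2)^2\Lambda(\rho),$$

*and this matrix is positive definite.*

For polynomial $f_h$, two Gaussian integrations by parts turn the left side into $(1-\rho^2)^2\sum_hE\{\nabla f_h(Z)\nabla f_h(Z')^T\}$, which is the right side. The general case follows by $L^2$ approximation.

A second moment of two neighbors therefore contains the inverse moments of all orders, and the orders cannot cancel. To use this, let

$$u_i=x_i/\|x_i\|,\qquad \rho_{ij}=u_i^Tu_j.$$

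Let $\mathcal E$ be a symmetric set of ordered pairs $(i,j)$, $i\ne j$, chosen from the predictors alone, in which each point has at most $k\le n$ neighbors. With $\hat\pi_h$ the sample proportion of slice $h$, define

$$\hat\kappa_{ij}=\sum_h\{I(Y_i\in J_h)-\hat\pi_h\}\{I(Y_j\in J_h)-\hat\pi_h\},$$

$$\hat{\mathbf V}=\frac{p}{nk}\sum_{(i,j)\in\mathcal E}\hat\kappa_{ij}\,(u_i-\rho_{ij}u_j)(u_j-\rho_{ij}u_i)^T.\tag{2.2}$$

The outer product of a local slice mean, which is the building block of Wang et al. (2020), is also a sum over pairs of neighbors. In (2.2), we drop the terms with $i=j$, use global slices, and replace local standardization by the regression of each point on its neighbor. Pairs of observations also underlie contour regression (Li, Zha and Chiaromonte (2005)), where they are selected using the response.

## 3. Order-reducing Effect of Localization

Write $\nu=n/p$. Let $\|\cdot\|$ be the operator norm and $\|\cdot\|_q$ the Schatten norm. Let $A_t$ be the $n\times n$ matrix with entries $|\rho_{ij}|^tI(i\neq j)$, and put

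$$E_{ij}=u_iu_j^T-\rho_{ij}I_p/p .$$

Gram matrices of the $E_{ij}$ are taken in the trace inner product. Fix $\delta\in(0,1)$, $C_0$, and an even integer $q$. The numbers $k,\mu,\tau,\eta$ may depend on $p$.

**(C1)** We have $p^{1+\delta}\le n\le p^{C_0}$, $\|\sum_iu_iu_i^T\|\le C_0\nu$, and $|\rho_{ij}|\le\mu\le1$ for $i\ne j$.

**(C2)** For some $\tau$ with $(\mu\sqrt p)^{-1}\le\tau\le1/2$,

$$\max_i\big|\|x_i\|^2/p-1\big|\le\tau\mu,\qquad \|A_3\|_q\le\tau\mu\nu,$$

$$\|\mathrm{Gram}\{E_{ii}:i\le n\}\|_q\le\tau\nu,\qquad \|\mathrm{Gram}\{E_{ij}:(i,j)\in\mathcal E\}\|_q\le\tau k\nu .$$

**(C3)** For every integer $m\ge0$, with $w_{ij}=(\rho_{ij}/\mu)^m$,

$$\Big\|\sum_{\mathcal E}w_{ij}E_{ij}\Big\|+\Big\|\sum_{\mathcal E}w_{ij}E_{ii}\Big\|+p^{-1/2}\Big\|\sum_{\mathcal E}w_{ij}u_i\Big\|\le\eta k\nu .$$

These conditions involve only the observed predictors. Under (C1), the three matrix bounds in (C2) hold automatically in operator norm with a constant in place of $\tau$. A small $\tau$ says that near pairs are exceptional and that no single quadratic form dominates the design.

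Condition (C3) measures the isotropy of the neighbor pairs. By (C1) and the Cauchy–Schwarz inequality, it always holds with $\eta=O(1)$, even for arbitrary weights $|w_{ij}|\le1$. Section 5 verifies the conditions in examples.

Define

$$L=\frac1{nk}\sum_{\mathcal E}(1-\rho_{ij}^2)^2\Lambda(\rho_{ij}).$$

Call a bounded function *band-limited* if its Fourier transform has compact support.

**Theorem 1.** *Suppose (2.1) and (C1)–(C3) hold. Suppose also that either $\mu\le p^{-\delta}$ or all $g_h$ are band-limited. Then there are nonrandom scalars $a_p$ such that, for every $\varepsilon>0$,*

$$\|\hat{\mathbf V}-a_pI_p-\mathbf BL\mathbf B^T\|=O_P(\Delta),$$

*where*

$$\Delta=p^{\varepsilon}\Big\{\frac1{\sqrt{k\nu}}+\frac1\nu+\Big(\frac{\mu^{\ell-1}}{\nu}\Big)^{1/2}\Big\}+\mu^{\ell-1}\big(\sqrt\tau+\mu\eta\big).\tag{3.1}$$

The proof is in Section A.2.

The first term in braces is $(p/nk)^{1/2}$, the error that $nk$ independent pairs would give. This rate holds although the pairs overlap and all the indices $\mathbf B^Tx_i$ are driven by only $pd$ random variables.

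The last term of (3.1) is the price of dropping the linearity condition. It carries the same factor $\mu^{\ell-1}$ as the signal $L$. This matters because the signal can be smaller than any given power of $p$, and a bound that merely tends to zero would then be useless.

## 4. Estimation

We take $d$ as known. The procedure has three steps.

1. Compute the cosines $\rho_{ij}$, and choose the neighbor pairs $\mathcal E$.
2. Compute $\hat{\mathbf V}$ from (2.2).
3. Let $\hat{\mathbf P}$ be the projection onto the eigenvectors of its $d$ largest eigenvalues.

The cost is $O(n^2p+p^3)$. No matrix is inverted, and neither $\ell$ nor $\ell^*$ is used. Let $\mathbf P$ be the projection onto $\operatorname{span}(\mathbf B)$. We need enough pairs whose cosines are comparable to the largest one.

**(C4)** We have $|\mathcal E|\ge\delta nk$, and $\delta\mu\le\rho_{ij}\le1-\delta$ on $\mathcal E$.

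**Corollary 1.** *Under the conditions of Theorem 1 and (C4),*

$$\|\hat{\mathbf P}-\mathbf P\|=O_P(\Delta/\mu^{\ell^*-1}).$$

*In particular, suppose $\ell^*=\ell$, $\mu\le p^{-\delta}$, $\tau\to0$, and $k=O(n/p)$. Then $\hat{\mathbf P}$ is consistent whenever*

$$nk\mu^{2(\ell-1)}\ge p^{1+\delta}.\tag{4.1}$$

*Proof.* By (C4), the smallest eigenvalue of $L$ is at least a constant times $\mu^{\ell^*-1}$. The first claim follows from the Davis–Kahan inequality. Under (4.1), $k\nu\mu^{2\ell-2}\ge p^\delta$. Since $k=O(\nu)$, also $\nu\mu^{\ell-1}\gtrsim p^{\delta/2}$. Take $\varepsilon<\delta/4$ and $\eta=O(1)$ in (3.1). ∎

When $\mu$ is bounded below, the orders $\ell$ and $\ell^*$ drop out. To handle measurable $g_h$ in this case, we require that a small fraction of the points not carry much of the variance in any direction.

**(C5)** As $t\to0$,

$$\limsup_{p\to\infty}\ \sup\Big\{\nu^{-1}\Big\|\sum_iw_iu_iu_i^T\Big\|:0\le w_i\le1,\ \sum_iw_i\le tn\Big\}\to0 .$$

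**Theorem 2.** *Suppose (C1)–(C5) hold with $\mu\ge\delta$, $\tau\to0$, and $\eta\to0$. Then $\|\hat{\mathbf P}-\mathbf P\|\to0$ in probability for every regression (2.1) with $\ell^*<\infty$.*

The proof is in Section A.3.

The only explicit requirement on the sample size is that in (C1), where $\delta$ can be arbitrarily small. The exponent one cannot be lowered. If $n\le p/2$, the responses carry no information about the part of $\mathbf B$ orthogonal to the $x_i$.

## 5. Number and Nearness of Neighbors

### 5.1. Two designs

In both designs below, the predictors are drawn independently of $\mathbf B$, and $n\le p^{C_0}$. Two points are joined if either is among the $k$ nearest neighbors of the other in angle.

*Design I.* The $x_i$ are independent and uniform on the sphere of radius $\sqrt p$, and $p^\delta\le k\le n/p$.

*Design II.* The sample consists of $N\ge p^{1+\delta}$ independent and identically distributed clusters of $k+1$ points. Each cluster is a $p\times(k+1)$ matrix with independent and identically distributed rows. The entries have mean zero, variance one, and bounded sub-Gaussian norms. Any two entries in a row have correlation $\rho$, where $p^{-1/2+\delta}\le\rho\le1-\delta$. The cluster labels need not be observed.

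Design II allows binary and skewed predictors, and describes, for example, repeated measurements.

**Proposition 2.** *The following hold with probability tending to one, for suitable constants in the conditions.*

1. *Design I satisfies (C1)–(C4) with degree bound $3k$, $\mu\asymp(\log p/p)^{1/2}$, and $\tau=(\log p)^{-1/4}$.*
2. *Design II satisfies (C1)–(C5) with $\mu\asymp\rho$ and $\tau+\eta\le p^{-\delta'}$, for some $\delta'>0$.*

The proof is in Section A.4.

In Design I with $\ell^*=\ell$, the estimator is therefore consistent when $nk\ge p^{\ell+\delta}$. Wang et al. (2020) recommend $k$ of order $p$. For $\ell\ge3$, that choice requires $n\ge p^{\ell-1+\delta}$. A polynomial sample suffices, even though the distance to the nearest neighbor is asymptotically the same as the distance to a typical point.

In Design II with fixed $\rho$ and $k$, every regression (2.1) is recovered exhaustively from $O(p^{1+\delta})$ observations. Each $x_i$ may have exactly the standard normal distribution. Had the $x_i$ been independent, the exponent in the known lower bounds would be $\ell/2$, which is unbounded over regressions.

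### 5.2. Sharpness of the product condition

Since $O(p)$ observations can suffice when computation is unlimited, a lower bound matching (4.1) has to restrict the procedure. Following Damian et al. (2024), we consider low-degree polynomial tests.

Take $d=1$ and Gaussian clusters $x_i=\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_i$, for $i=1,\dots,k+1$, where the $\xi_i$ are independent $N(0,I_p)$. Let $Y\in\{-1,1\}$ have conditional mean $f(\mathbf B^Tx)$. Assume that $f$ is even, $|f|\le1/2$, $Ef(Z)=0$, and $f$ has order $\ell$.

Let $P_r$ be the law of the data given $\|\mathbf B\|=r$. Let $Q_r$ be the law under which the array of predictors and the array of responses have these same marginals but are independent.

**Theorem 3.** *Suppose $\rho\ge p^{-1/2+\delta}$, $1\le k\le n/p$, $n\le p^{\ell/2-\delta}$, and*

$$nk\rho^{2(\ell-1)}\le p^{1-\delta}.$$

*Put $\varepsilon=\delta/(8\ell)$. Then, uniformly over $|r^2-1|\le p^{\varepsilon-1/2}$,*

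$$\sup_\phi\frac{|E_{P_r}\phi-E_{Q_r}\phi|}{\{\operatorname{Var}_{Q_r}(\phi)\}^{1/2}}\to0 .$$

*The supremum is over all nonconstant statistics that are polynomials of degree at most $p^\varepsilon$ in the predictors, with coefficients depending arbitrarily on the responses.*

The proof is in Section A.5.

The stated range of $r$ has probability tending to one. For $\rho\le p^{-\delta}$ and $N\ge p^{1+\delta}$, Corollary 1 and Theorem 3 give the same threshold up to arbitrarily small powers of $p$, whenever it lies below $p^{\ell/2}$. For example, take $\ell=6$, $k=1$, and $\rho=p^{-1/20}$. The threshold is $p^{3/2}$, compared with $p^3$ for independent predictors.

## 6. Discussion

In high dimensions, localization helps for a reason other than local linearity. It turns an inverse moment of order $\ell$ into a second moment of pairs, at a cost of $\mu^{\ell-1}$ in signal, and aggregation recovers that signal from $nk$ pairs. Our freedom from the linearity condition comes from the orientation of $\mathbf B$, and the results do not cover a subspace chosen adversarially for a given design.

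Three further limits should be noted. First, we have analyzed (2.2), and not the original algorithm with its local medians and partial inverses. Second, for the independent predictors of Design I, the best sample size in Corollary 1 is $p^{(\ell+1)/2+\delta}$. Tensor methods built for a given $\ell$ need only $p^{\ell/2}$ there, so our improvement on them is for designs with closer neighbors. Third, Theorem 3 concerns polynomial tests. It is evidence, but not a proof, that no efficient estimator does better.

## Appendix

Below, $C$ denotes constants that do not depend on $p$. Put $r_i=\|x_i\|/\sqrt p$ and $Z_i=\Gamma^Tu_i$. Then $\mathbf B^Tx_i=r_iZ_i$, and the $Z_i$ are standard normal with cross-covariances $\rho_{ij}I_d$.

Wick products are written ${:}\cdots{:}$. The Ornstein–Uhlenbeck operator $U_\theta$ multiplies the Hermite component of degree $m$ by $\theta^m$. See Janson (1997) for these notions, the product formula, and hypercontractivity.

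### A.1. Three lemmas

Schatten norms decrease in $q$, so we may enlarge $q$ until $(nk)^{1/q}\le p^\varepsilon$. For a random matrix, write $|||W|||=(E\|W\|_{2q}^{2q})^{1/(2q)}$.

**Lemma 1.** *Let $f$ be bounded, with no Hermite component of degree below $\ell$. Let $T_m(r)$ be the Hermite coefficients of $f(r\,\cdot)$. For $|r^2-1|\le1/2$,*

$$\|T_m(r)-T_m(1)\|_F\le C(m+1)|r^2-1|,\qquad \|T_m(r)\|_F\le C|r^2-1|^{(\ell-m)/2}\quad(m<\ell).$$

*Proof.* For a polynomial $h$, a change of variables gives

$$\frac{d}{dt}E\{f(e^tZ)h(Z)\}=E\{f(e^tZ)\,\mathcal Dh(Z)\},\qquad \mathcal Dh=(\|z\|^2-d)h-z^T\nabla h.$$

If $h$ has degree $m$, the Hermite recurrence gives $\|\mathcal Dh\|_{L^2}\le C(m+1)\|h\|_{L^2}$. This proves the first bound. Since $\mathcal D$ raises the degree by at most two, the $j$th derivative at $t=0$ vanishes when $m+2j<\ell$. Taylor's theorem proves the second bound. ∎

Consider

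$$W=(m!)^{-1/2}\sum{:}\xi_{v_1}\cdots\xi_{v_m}{:}\,M_{v_1\dots v_m},$$

with independent standard normal $\xi_v$ and nonrandom matrices $M_{v_1\dots v_m}$. A *flattening* of $W$ is the block matrix obtained by attaching each index $v_1,\dots,v_m$ either to the rows or to the columns. The next lemma is known; see Haagerup and Pisier (1993) and Bandeira et al. (2025).

**Lemma 2.** *We have $|||W|||\le(Cq)^{m/2}\max_F\|F\|_{2q}$, where $F$ ranges over the flattenings.*

*Proof.* Write $\xi=m^{-1/2}(\xi^{(1)}+\dots+\xi^{(m)})$ with independent copies. Then

$${:}\xi_{v_1}\cdots\xi_{v_m}{:}=m^{m/2}E\big(\xi^{(1)}_{v_1}\cdots\xi^{(m)}_{v_m}\mid\xi\big),$$

and $m^m\le e^mm!$. By Jensen's inequality, it suffices to bound the decoupled sum. The noncommutative Khintchine inequality (Lust-Piquard and Pisier (1991)) bounds $|||\sum_v\xi_vM_v|||$ by $C\sqrt q$ times the sum of the Schatten $2q$-norms of the block row and the block column of the $M_v$. Apply it to each of the $m$ copies in turn. ∎

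Write $e=(i,j)$. Call a matrix *elementary of order $m$* if it has the form

$$W=\frac1{k\nu\sqrt{m!}}\sum_{e\in\mathcal E}w_e\ {:}\prod_{v=1}^m(\gamma_v^Tz_{e,v}){:}\ z_{e,0}z_{e,m+1}^T .\tag{A.1}$$

Here each $\gamma_v$ is a column of $\Gamma$. For each $v$, either $z_{e,v}=u_i$ for all $e$, or $z_{e,v}=u_j$ for all $e$.

We also allow *noise factors*. In these, $\gamma_v$ is an independent $N(0,I_n)$ vector, and $z_{e,v}$ is the $i$th or the $j$th coordinate vector.

Let $a$ and $b$ count the vectors $z_{e,v}$ attached to $i$ and to $j$, where a noise factor counts as $\infty$. A flattening divides $(a,b)$ into counts $(\alpha,\beta)$ and $(\alpha',\beta')$ on its two sides. Label the sides so that

$$t=\alpha+\beta\ \ge\ t'=\alpha'+\beta'\ \ge1.$$

We use the convention $\mu^\infty=0$.

**Lemma 3.** *If $|w_e|\le\mu^{s/2}$ with $s\ge0$, and $t\ge2$, then*

$$\|F\|_{2q}^2\le C\mu^s\psi(\alpha,\beta)\psi(\alpha',\beta'),$$

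*where*

$$\psi(\alpha,\beta)=p^\varepsilon\Big(\frac1{k\nu}+\frac{\mu^{\min(\alpha,\beta)}}\nu\Big)+\mu^{(\alpha+\beta-2)_+}\,\tau^{I(\alpha+\beta\ge3)} .$$

*Proof.* We have $F=(k\nu)^{-1}\sum_ew_el_e{l'_e}^T$, where $l_e$ and $l'_e$ are tensor products. Hence

$$\|F\|_{2q}^2\le(k\nu)^{-2}\mu^s\|G\|_q\|G'\|,$$

where $G$ and $G'$ are the Gram matrices of the two sides. The entries of $G$ are $\rho_{ii'}^\alpha\rho_{jj'}^\beta$, with $\rho_{ii'}^\infty$ read as $I(i=i')$.

The part of $G$ with $i=i'$ or $j=j'$ has absolute row sums at most $1+k\mu^\alpha+k\mu^\beta$. Its Schatten $q$-norm is at most $p^\varepsilon$ times this.

The remaining part vanishes if $t=\infty$. Otherwise it is dominated entrywise by $(A_t)_{ii'}+(A_t)_{jj'}$. Since $q$ is even, entrywise domination implies domination of the norms. The matrices that send a pair to one of its endpoints have norm at most $\sqrt k$, so this part contributes at most $2k\|A_t\|_q$.

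For $t\ge3$, (C2) gives $\|A_t\|_q\le\tau\mu^{t-2}\nu$. Since $\mathrm{Gram}\{E_{ii}\}=(\rho_{ii'}^2-1/p)$, it also gives $\|A_2\|_q\le2\nu$. The same bounds apply to $G'$ if $t'\ge2$. If $t'=1$, then $\|G'\|\le C_0k\nu$ by (C1). ∎

We use two consequences. First,

$$\|F\|_{2q}\le C\Delta\quad\text{if } t\ge3,\ \ s+\min(a,b)\ge\ell+1,\ \ s+a+b\ge2\ell+2.\tag{A.2}$$

To see this, multiply out the two factors $\psi$, and include the factor $\mu^s$.

- The product of their first terms is at most $4p^{2\varepsilon}/\nu^2$.
- Since $\min(\alpha,\beta)+t'\ge\min(a,b)$, and likewise with the sides exchanged, each cross product is at most $p^\varepsilon\{(k\nu)^{-1}+\mu^{\ell-1}/\nu\}$.
- The product of the last terms is at most $\tau\mu^{s+a+b-4}\le\tau\mu^{2\ell-2}$.

Second, in the same way,

$$\|F\|_{2q}^2\le C(p^{2\varepsilon}/\nu+\mu^{\ell-2})\quad\text{if } t\ge2,\ \ s+a+b\ge\ell+2.\tag{A.3}$$

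### A.2. Proof of Theorem 1

Let $y_{ih}=I(Y_i\in J_h)-\pi_h$, and write $\rho=\rho_{ij}$. Put $v_e=u_i-\rho u_j$ and $v'_e=u_j-\rho u_i$, and define

$$V=\frac1{k\nu}\sum_{e,h}y_{ih}y_{jh}\,v_e{v'_e}^T,\qquad N_h=\frac1{k\nu}\sum_ey_{ih}\,v_e{v'_e}^T .$$

For $0\le\theta\le1$, let *model $\theta$* be the model with slice probabilities $U_\theta\{g_h(r_i\,\cdot)\}(Z_i)$. The true model is $\theta=1$. Let $\Lambda_\theta(\rho)$ and $L_\theta$ be obtained by replacing $\Lambda_m$ with $\theta^{2m}\Lambda_m$, and put

$$S_\theta=E_\theta V+\mathbf BL_\theta\mathbf B^T-p^{-1}\operatorname{tr}(L_\theta)I_p .$$

Call $\theta$ *admissible* if

$$\sum_m(C_1\theta)^m\max_{h,i}\|T_{h,m}(r_i)\|_F\le C,$$

where $C_1$ is a large constant depending on $q$ and $d$. Every $\theta\le\theta_0=1/(2C_1)$ is admissible. For band-limited $g_h$, Bernstein's inequality for derivatives gives $\|T_{h,m}(r_i)\|_F\le C^m/\sqrt{m!}$, so $\theta=1$ is admissible.

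Steps 1 and 2 prove that, in every admissible model,

$$|||V-S_\theta|||\le C\Delta,\qquad |||N_h-E_\theta N_h|||^2\le C(p^{2\varepsilon}/\nu+\mu^{\ell-2}).\tag{A.4}$$

Step 3 extends (A.4) to $\theta=1$ for measurable $g_h$.

**Step 1: expansion into elementary matrices.** Write $y_{ih}=\bar y_{ih}+\zeta_{ih}$, where $\bar y_{ih}=E_\theta(y_{ih}|\Gamma)$. For fixed $h$ and given $\Gamma$, the $\zeta_{ih}$ are independent, centered, and bounded.

We decouple the term that is quadratic in $\zeta$, and apply symmetrization and the contraction principle (de la Peña and Giné (1999)). At the cost of a constant factor in $|||\cdot|||$, each factor $\zeta$ is thereby replaced by a Gaussian noise factor.

Next, expand $\bar y_{ih}$ and $\bar y_{jh}$ in Hermite components of degrees $m_1$ and $m_2$. The product formula writes the product of two components as a sum over $c\le\min(m_1,m_2)$. The $c$th term is $\rho^c$ times a Wick polynomial of degree $m_1-c$ in $Z_i$ and $m_2-c$ in $Z_j$.

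Also expand

$$v_e{v_e'}^T=u_iu_j^T-\rho u_iu_i^T-\rho u_ju_j^T+\rho^2u_ju_i^T,$$

and let $c'$ be the power of $\rho$ in the chosen term.

For given $(m_1,m_2)$, this produces at most $C^{m_1+m_2+1}$ elementary matrices. In the normalization of (A.1), their combinatorial coefficients are at most $C^{m_1+m_2+1}$. By Lemma 1, their weights contain the factor $\mu^{s/2}$, where

$$s=2c+2c'+(\ell-m_1)_++(\ell-m_2)_+ .$$

In each of the four cases, $s+a\ge\ell+1$, $s+b\ge\ell+1$, and $s+a+b\ge2\ell+2$. These inequalities remain true when a component is replaced by a noise factor.

Thus (A.2) bounds every flattening with $t\ge3$. This includes all flattenings of the terms that have order at least three or contain a noise factor. By Lemma 2 and admissibility, the sum of these terms has norm at most $C\Delta$.

The terms of $N_h$ satisfy $s+a+b\ge\ell+2$, and those of positive order have $t\ge2$. So (A.3) gives the second bound in (A.4). The term of order zero satisfies $\|E_\theta N_h\|\le C\mu^{\ell/2}$ for every $\theta$, by Lemma 1.

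**Step 2: terms of order at most two.** The part of $\sum_h\bar y_{ih}\bar y_{jh}$ of order at most two is

$$b_0+b_1^TZ_i+b_2^TZ_j+{:}Z_i^TD_1Z_i{:}+{:}Z_j^TD_2Z_j{:}+{:}Z_i^TDZ_j{:}\ .$$

If $r_i=r_j=1$, the product formula gives $D=\Lambda_\theta(\rho)$. Every other coefficient is then a power series $\sum_{c\ge\ell}\beta_c\rho^c$, the same for all pairs, with $\sum_c\|\beta_c\|\mu^c\le C\mu^\ell$.

For general $r_i,r_j$, each coefficient changes by $O(\sqrt\tau\mu^{\ell-1})$. Indeed, by Lemma 1, the terms with $m_1,m_2\ge\ell$ change by $O(\tau\mu^{\ell})$ in total. Each of the finitely many other terms is at most

$$C\sqrt\tau\,\mu^{c+\ell-(m_1+m_2)/2}\le C\sqrt\tau\,\mu^{\ell-1},$$

because $m_1+m_2-2c\le2$.

*Order zero.* Apply (C3) to the power series, and its automatic version to the change just described. This gives

$$\|E_\theta V-a'I_p\|\le C\mu^{\ell-1}(\mu\eta+\sqrt\tau)\tag{A.5}$$

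for a scalar $a'$. When $\mu\le p^{-\delta}$, the series converge geometrically, so (A.5) also holds at $\theta=1$ for measurable $g_h$.

*Order one.* For $z,z'\in\{u_i,u_j\}$, decompose

$$z\otimes z'=(z^Tz')I_p/p+E,\tag{A.6}$$

where $E$ is one of $E_{ii},E_{ij},E_{ji},E_{jj}$. As families indexed by $\mathcal E$, the two parts have Gram matrices of Schatten $q$-norm at most $k\nu$ and $\tau k\nu$, respectively.

A flattening of order one is $(k\nu)^{-1}\sum_ew_e(z\otimes z'){z''}^T$. The second part of (A.6) contributes $O(\sqrt\tau\mu^{\ell-1})$. The first contributes a matrix of rank one, with norm

$$(k\nu)^{-1}p^{-1/2}\Big\|\sum_ew_e(z^Tz')z''\Big\|\le C\mu^{\ell-1}(\mu\eta+\sqrt\tau),$$

again by (C3).

*Order two.* Consider

$$(k\nu)^{-1}\sum_ew_e\,{:}(\gamma^Tz)({\gamma'}^Tz'){:}\,v_e{v'_e}^T,\qquad |w_e|\le C\mu^{\ell-1}.$$

Its flattenings with $t=3$ were bounded in Step 1. Subtract from it

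$$\frac1{k\nu p^2}\sum_ew_e\Big\{(v_e^Tz)({v'_e}^Tz')\,{:}\gamma{\gamma'}^T{:}+(v_e^Tz')({v'_e}^Tz)\,{:}\gamma'\gamma^T{:}\Big\}.\tag{A.7}$$

There are two flattenings with $t=t'=2$. Apply (A.6) to both sides of each. In each, one of the two terms of (A.7) cancels the product of the identity parts. The other products are $O(\sqrt\tau\mu^{\ell-1})$.

Each term of (A.7) is a product of two Kronecker deltas with a coefficient $O(\mu^{\ell-1}/p)$. Its three remaining flattenings therefore have norm at most

$$C\mu^{\ell-1}p^{-1/2+1/(2q)}\le C\mu^{\ell-1}\sqrt\tau,$$

because $\tau\ge p^{-1/2}$. By Lemma 2, the term of order two differs from (A.7) by $O(\Delta)$.

Finally,

$$v_e^Tu_j={v_e'}^Tu_i=0,\qquad v_e^Tu_i={v'_e}^Tu_j=1-\rho^2.$$

So (A.7) vanishes for the coefficients $D_1$ and $D_2$. For $D$, it sums to $\mathbf BL_\theta\mathbf B^T-p^{-1}\operatorname{tr}(L_\theta)I_p$, up to an error $O(\sqrt\tau\mu^{\ell-1})$. This proves (A.4) for admissible $\theta$.

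**Step 3: extrapolation to $\theta=1$.** Suppose $\mu\le p^{-\delta}$. Fix $K$ such that $p^{-K}\le\Delta^{2q}$ and $p^{-K}\le\Delta$ for large $p$.

The coefficient of $\theta^{2m}$ in $S_\theta$ has norm $O\{p^C(m+1)\mu^{m-1}\}$. Hence there is a polynomial $\tilde S_\theta$ of bounded degree in $\theta$ such that $|||S_\theta-\tilde S_\theta|||\le p^{-K}$ on $[0,1]$. We show that

$$\Phi(\theta)=E_\theta\|V-\tilde S_\theta\|_{2q}^{2q}$$

is also within $p^{-K}$ of a polynomial of bounded degree.

Expanding the trace writes $\Phi(\theta)$ as a sum of at most $p^C$ terms

$$E\Big[R(\Gamma,\theta)\prod_{i\in I}U_\theta\{g_{h_i}(r_i\,\cdot)\}(Z_i)\Big],\qquad |I|\le4q.\tag{A.8}$$

Here $R$ is a polynomial of degree at most $4q$ in $\Gamma$ and of bounded degree in $\theta$, with $L^2$ norm at most $p^C$.

Fix an integer $M$, and truncate each factor of the product at Hermite degree $4q+2M$. By telescoping, the error in (A.8) is a sum of at most $4q$ similar expectations. In each, one factor is orthogonal to all polynomials of degree at most $4q+2M$ in its own variable. All factors have bounded moments of every order.

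Replace $R$ by its conditional expectation given $(Z_i)_{i\in I}$. This is a polynomial of degree at most $4q$ in those variables. Its coefficients are $O(p^C)$, because their covariance matrix is within $O(\mu)$ of the identity.

The density of $(Z_i)_{i\in I}$ with respect to independent standard normals is a bounded multiple of $\exp(z^TAz)$, with $\|A\|\le C\mu$. Expand this exponential to order $M$. The Taylor polynomial contributes zero, by independence and the orthogonality above. The remainder contributes $O(p^C\mu^{M+1})$, by Hölder's inequality.

The exponents $C$ do not depend on $M$. For large fixed $M$, the truncated sum is therefore a polynomial $\tilde\Phi$ of bounded degree with $|\Phi-\tilde\Phi|\le p^{-K}$ on $[0,1]$. All norms on polynomials of a given degree are equivalent, so

$$\Phi(1)\le C\sup_{\theta\le\theta_0}|\tilde\Phi(\theta)|+p^{-K}\le C\Delta^{2q}.$$

The same argument applies to $N_h$, whose mean does not depend on $\theta$. Thus (A.4) holds at $\theta=1$.

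**Step 4: estimated slice proportions.** Let $d_h=\hat\pi_h-\pi_h$. Then

$$Ed_h^2\le\frac1n+\frac1{n^2}\sum_{i\neq j}\sum_{m\ge0}\rho_{ij}^m\langle T_{h,m}(r_i),T_{h,m}(r_j)\rangle .$$

By Lemma 1, degree zero contributes $O\{(\tau\mu)^\ell\}$. By (C1), degree one contributes at most $C\mu^{\ell-1}/p$. Since $\|A_2\|\le2\nu$, the higher degrees contribute $O(\mu^{(\ell-2)_+}/p)$. As $1/p\le\tau^2\mu^2$, we obtain

$$Ed_h^2\le C(n^{-1}+\tau\mu^\ell).$$

By (C1),

$$\|\hat{\mathbf V}-V\|\le\sum_h\big(2|d_h|\,\|N_h\|+Cd_h^2\big).$$

Moreover, $(n^{-1}+\tau\mu^\ell)(p^{2\varepsilon}/\nu+\mu^{\ell-2})\le C\Delta^2$ and $n^{-1}+\tau\mu^\ell\le C\Delta$. Hence $\|\hat{\mathbf V}-V\|=O_P(\Delta)$. Together with (A.4) and (A.5), this proves the theorem. ∎

### A.3. Proof of Theorem 2

Fix $t>0$. Convolving the $g_h$ with a narrow product Fejér kernel gives band-limited slice probabilities $g'_h$ such that

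$$\sum_hE|g_h(rZ)-g'_h(rZ)|\le t^2\qquad\text{for all }|r^2-1|\le1/2.$$

Couple the two sets of slice labels optimally given $\mathbf B$. With probability at least $1-t$, they differ at no more than $tn$ points.

Let $w_i$ be $k^{-1}$ times the number of pairs $(i,j)\in\mathcal E$ that contain such a point. Then $0\le w_i\le1$ and $\sum_iw_i\le2tn$. Since $|v^Tv_e{v'_e}^Tv|\le2\{(v^Tu_i)^2+(v^Tu_j)^2\}$ for every $v$,

$$\|\hat{\mathbf V}-\hat{\mathbf V}'\|\le Ct+C\nu^{-1}\Big\|\sum_iw_iu_iu_i^T\Big\| .$$

Also $\|L-L'\|\le Ct$, because $m\rho^{m-1}$ is bounded for $0\le\rho\le1-\delta$.

Theorem 1 applies to $\hat{\mathbf V}'$, with

$$\Delta\le3p^\varepsilon\nu^{-1/2}+\sqrt\tau+\eta\to0$$

for $\varepsilon<\delta/2$. By (C4), the smallest eigenvalue of $L$ is bounded below by a constant that does not depend on $t$. Apply the Davis–Kahan inequality, let $p\to\infty$, and then let $t\to0$ using (C5). ∎

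### A.4. Proof of Proposition 2

We use the Bernstein and sample covariance bounds for sub-Gaussian vectors (Vershynin (2018)) and the matrix Chernoff inequality (Tropp (2012)). Their failure probabilities permit union bounds over polynomially many events.

*Design II.* Every $x_i^Tx_j/p$ is within $\omega=C(\log p/p)^{1/2}$ of its mean. Thus $\mathcal E$ consists exactly of the pairs within clusters. We may take $\mu=(1+\delta)\rho$, and (C4) holds with a smaller constant. Separating the pairs within and between clusters gives

$$\|A_3\|_q\le Ck\rho^3n^{1/q}+Cn\omega^3 .$$

For large $q$, this is polynomially smaller than $\mu\nu$.

Fix two positions in a cluster, possibly equal, and let $x,x'$ be the points in those positions. For a matrix $W$ of trace zero, independence of the rows gives $E(x^TWx')^2\le C\|W\|_F^2$. Truncate at $\|x\|^2,\|x'\|^2\le2p$, and apply the matrix Chernoff inequality across the $N$ clusters. The corresponding $E_{ij}$ then have a Gram matrix of norm at most $C(N/p^2+\log p)$.

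Summing over positions gives both Gram bounds in (C2), provided

$$\tau\ge C(nk)^{1/q}(p^{-1}+p\log p/N).$$

The right side is polynomially small for large $q$.

For fixed positions, the sample means, covariances, and cross-covariances have errors $O\{(p/N)^{1/2}\}$. This gives (C1). Since $\rho_{ij}/\mu$ stays away from one, replacing $(\rho_{ij}/\mu)^m$ by $(\rho/\mu)^m$ changes it by $O(\omega/\rho)$, uniformly in $m$. Hence (C3) holds with $\eta=O\{(p/N)^{1/2}+\omega/\rho\}$.

Finally, for a fixed position, a union bound gives

$$\Big\|\sum_{i\in S}x_ix_i^T\Big\|\le C\{p+|S|\log(eN/|S|)\}$$

for all sets $S$ of clusters. This bound is concave in $|S|$, and (C5) follows.

*Design I.* Represent the $u_i$ as normalized Gaussian vectors. The arguments above give (C1), with $\mu=C(\log p/p)^{1/2}$, and the bound on $\mathrm{Gram}\{E_{ii}\}$.

Choose $t_0$ such that $P(\rho_{12}\ge t_0)=2k/n$. Since $2k/n\le2/p$, we have $t_0\gtrsim(\log p/p)^{1/2}$. By Chernoff's inequality, every point has between $k$ and $3k$ others at cosine at least $t_0$. Hence all pairs in $\mathcal E$ have cosine at least $t_0$, and the degrees are at most $3k$. This gives (C4).

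Next, $\|A_3\|_q\le\|A_3\|_F=O_P(np^{-3/2})$, which is $O_P\{\mu\nu(\log p)^{-1/2}\}$. For any matrix $W$,

$$\sum_{\mathcal E}(u_i^TWu_j)^2\le(1+3k\mu)\sum_i\|W^Tu_i\|^2\le C(1+k\mu)\nu\|W\|_F^2 .$$

So $\|\mathrm{Gram}\{E_{ij}\}\|_q\le C(nk)^{1/q}(k^{-1}+\mu)k\nu$. This completes (C2) for large $q$. Condition (C3) holds with $\eta=O(1)$. ∎

### A.5. Proof of Theorem 3

Put $D=p^\varepsilon$ and $\sigma=p^{\varepsilon-1/2}\le\rho$. The assumptions imply $k\rho^{\ell-1}\le p^{-\delta/2}$. In particular, $\rho\to0$. Call a quantity *negligible* if it is smaller than every power of $1/p$.

**Reduction to one cluster.** A polynomial in the predictors is a polynomial of no larger degree in the latent vectors $\xi$. Write $\mathbf B=rb$, with $b$ uniform on the unit sphere. The responses depend on the latent vectors only through the independent standard normal variables $w=(b^T\xi)$, and they are independent of $b$.

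Let $H_\alpha$ be the orthonormal Hermite polynomials in $w$, and put

$$\lambda_\alpha=E[\{E(H_\alpha|\mathbf Y)\}^2].$$

Given $b$ and $\mathbf Y$, the normalized Hermite tensor of multidegree $\alpha$ in the latent vectors has mean $E(H_\alpha|\mathbf Y)\,b^{\otimes|\alpha|}$. By the Cauchy–Schwarz inequality, the square of the supremum in the theorem is at most

$$\sum_{1\le|\alpha|\le D}\lambda_\alpha E(b^Tb')^{|\alpha|},$$

where $b'$ is an independent copy of $b$.

We have $E(b^Tb')^m\le(m/p)^{m/2}\le\sigma^m$ for $m\le D$, and $\lambda_\alpha$ factors over the clusters. The sum is therefore at most $(1+F)^N-1$, where

$$F=\sum_{1\le|\alpha|\le D}\sigma^{|\alpha|}\lambda_\alpha$$

refers to a single cluster. It remains to show that $NF\to0$.

**The marginal likelihood.** Let $G(m,v)=Ef(m+\sqrt vZ)$. This function has bounded derivatives for $v\ge1/2$. By the heat equation, $\partial_m^a\partial_v^cG(0,1)=0$ when $a+2c<\ell$. Hence

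$$|G(m,v)|\le C(|m|^\ell+|v-1|^{\ell/2}),\qquad |v-1|\le1/2.\tag{A.9}$$

Let $Z_i=\sqrt\rho\,w_0+\sqrt{1-\rho}\,w_i$. Put $\bar f=Ef(rZ)=o(1)$ and $\tilde f(z)=f(rz)-\bar f$. Let $\Pi$ be the law of independent signs with mean $\bar f$.

Given $w$, the labels of the cluster have density

$$\prod_i\{1+\chi(y_i)\tilde f(Z_i)\},\qquad \chi(y)=\frac{y}{1+y\bar f},$$

with respect to $\Pi$. Here $E_\Pi\chi=0$ and $E_\Pi\chi^2\le2$.

The variable $E\{\tilde f(Z_i)|w_0\}$ has mean zero and, by (A.9), variance $O(\rho^\ell)$. Apply Jensen's inequality in $w_0$, together with $\log(1+x)\ge x-2x^2$ for $|x|\le3/4$. The marginal density of the labels is then at least $\exp(-Ck\rho^\ell)\ge1/2$ at every $y$.

**The bound on $F$.** Let $\mathcal G=\{|w_0|\le p^\varepsilon\}$. There are at most $(k+3)^D$ indices $\alpha$, and $EH_\alpha^4\le9^D$. Since $P(\mathcal G^c)\le2\exp(-p^{2\varepsilon}/2)$, the sum $\sum_\alpha E(H_\alpha^2I_{\mathcal G^c})$ is negligible.

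Put $\varphi_S=I_{\mathcal G}\prod_{i\in S}\tilde f(Z_i)$. The lower bound on the marginal density and orthogonality under $\Pi$ give

$$E[\{E(H_\alpha I_{\mathcal G}|\mathbf Y)\}^2]\le2\sum_S2^{|S|}\{E(H_\alpha\varphi_S)\}^2 .$$

Up to a negligible term, therefore,

$$F\le4\sum_S2^{|S|}V_S(\sigma),\qquad V_S(x)=\sum_{\alpha\ne0}x^{|\alpha|}\{E(H_\alpha\varphi_S)\}^2 .$$

The term $S=\emptyset$ is negligible. For $|S|=1$, Lemma 1 gives $V_S(\sigma)\le C\sigma^\ell$.

Let $|S|\ge2$. Since $\varphi_S$ is even, it has no component of degree one, and so $V_S(\sigma)\le(\sigma/\rho)^2V_S(\rho)$.

To bound $V_S(\rho)\le\|U_{\sqrt\rho}\,\varphi_S\|_{L^2}^2$, apply $U_{\sqrt\rho}$ only in $w_1,\dots,w_{k+1}$. Omitting it in $w_0$ can only increase the norm. Each factor $\tilde f(Z_i)$ becomes

$$G\big(r\sqrt\rho\,w_0+r\sqrt{\rho(1-\rho)}\,w_i,\ r^2(1-\rho)^2\big)-\bar f .$$

Given $w_0$, these factors are independent. On $\mathcal G$, (A.9) bounds their second moments by $C\rho^\ell p^{2\ell\varepsilon}$. Hence $V_S(\rho)\le(C\rho^\ell p^{2\ell\varepsilon})^{|S|}$.

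Since $k\rho^\ell p^{2\ell\varepsilon}\to0$, the sum over $|S|\ge2$ is dominated by the sets of size two. Consequently,

$$NF\le Cn\sigma^\ell+Cnk\sigma^2\rho^{2\ell-2}p^{4\ell\varepsilon}+o(1)\le Cp^{-\delta+(4\ell+2)\varepsilon}+o(1)\to0 .\qquad∎$$
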